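\documentclass[peerreview,a4paper,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}

\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ach}{ach}
\DeclareMathOperator{\pay}{pay}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\Dir}{\mathsf{D}}

\begin{document}
\sloppy

\title{A Characterization of the Shannon Deficiency of Channels with Standard Borel Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nasser proved that, on finite alphabets, a channel $W'$ contains a channel $W$ in Shannon's sense exactly when $W'$ does at least as well as $W$ in every game of a certain family. We extend this theorem, in quantitative form, to standard Borel alphabets. With no domination, continuity or compactness assumption, the Shannon deficiency equals the one-sided Hausdorff distance between the achievable payoff regions of one explicit infinite game, which is the same for all channels. The deficiency defined with input-averaged errors equals the supremum of the gaps between optimal payoffs. Both results rest on a structure theorem: up to zero deficiency, every channel consists of a part with countably many inputs and a part that carries a real number without noise. If $W'$ has a compact input alphabet and is continuous in total variation, then finite games characterize exact containment of an arbitrary $W$. A version with input costs covers power-constrained Gaussian channels. Without such assumptions, payoff regions cannot characterize exact containment: two inequivalent channels can have the same region in every game.
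\end{abstract}

\section{Introduction}

Shannon \cite{Shannon} proposed to compare two channels by asking whether one of them can imitate the other. In his terminology, $W'$ contains $W$ when an encoder and a decoder with access to common randomness can turn $W'$ into $W$. In that case the best codes for $W'$ are at least as reliable as the best codes for $W$.

If only the decoder is allowed to act, one obtains the comparison of statistical experiments. The Blackwell-Sherman-Stein theorem \cite{Blackwell,Sherman,Stein} describes that ordering by decision problems, and Le Cam's randomization criterion \cite{LeCam} is its quantitative form. On general spaces, Le Cam's criterion produces an abstract transition operator, and an assumption such as domination is used to obtain a Markov kernel \cite{Torgersen}.

In \cite[Theorem 2]{Nasser}, Nasser found the analogue of the Blackwell-Sherman-Stein theorem for the Shannon ordering on finite alphabets. He introduced blind randomized in the middle (BRM) games and showed that containment is equivalent to the inclusion of the achievable payoff regions in all these games, and also to the ordering of the optimal payoffs in all of them. A quantitative version for finite alphabets follows from the finite-dimensional comparison theorem of Jen\v{c}ov\'a \cite[Theorem 2]{Jencova}. She also expresses a distance defined by pre-processing alone as a Hausdorff distance.

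Raginsky \cite{Raginsky} extended Shannon's ordering to general alphabets, defined the Shannon deficiency, and used it to bound differences in code performance. Tepedelenlioglu \cite{Tepe} compared particular continuous channels under restricted classes of encoders and decoders. Hogeboom-Burr and Y\"uksel \cite{HBY} proved a Blackwell-type theorem on standard Borel spaces for a related ordering, in which the members of a team garble their observations in parallel. We know of no extension of Nasser's theorem to infinite alphabets. Its minimax proof meets two obstacles there. The set of strategies is no longer compact, and convex sets of measures without a common dominating measure need not be separated by measurable sets even when they are orthogonal \cite{MPW}.

In this paper, we treat all channels with standard Borel alphabets. Nasser's equivalent conditions then come apart, and we determine what the two kinds of payoff comparison measure. Payoff regions give the Shannon deficiency, and a single infinite game suffices for all pairs of channels (Theorem \ref{theRegion}). Optimal payoffs give the deficiency with errors averaged over the input (Theorem \ref{theAverage}). The main tool is a normal form for channels (Theorem \ref{theNormal}), whose proof adapts the perfect-set method of Burgess and Mauldin \cite{BM}. It shows that the encoder can turn the undominated part of a channel into a noiseless link.

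When $W'$ is continuous in total variation and its input alphabet is compact, finite games characterize exact containment, whatever $W$ is (Corollary \ref{corCompact}). This includes Nasser's theorem. Theorem \ref{theExact} proves it quantitatively, and more generally for input costs with compact sublevel sets. Section \ref{secSharp} shows that the approximation in Theorem \ref{theRegion}, the averaging in Theorem \ref{theAverage} and the compactness in Corollary \ref{corCompact} cannot be removed.

\section{Preliminaries}

\subsection{Measure theoretic notations}

An \emph{alphabet} is a nonempty standard Borel space, and all mappings between alphabets are Borel. We write $\bN=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and $\sqcup$ is the disjoint union. The Cantor space $\cC=\{0,1\}^{\bN}$ carries the uniform distribution $\lambda$ and the bitwise addition $\oplus$. The first $n$ bits of $t\in\cC$ form the word $t|n$. The point mass at $t$ is $\Dir_t$, and $g_*a$ is the image of a measure $a$ under a mapping $g$.

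The probability measures and the sub-probability measures on an alphabet $\cY$ form alphabets $\cP(\cY)$ and $\cM(\cY)$. For a finite signed measure $\sigma$ with Jordan decomposition $\sigma^+-\sigma^-$, let $|\sigma|=\sigma^+(\cY)+\sigma^-(\cY)$. For $P,Q\in\cP(\cY)$, let
$$\|P-Q\|_{TV}=\tfrac12|P-Q|=|(P-Q)^+|.$$
Density and separability of sets of measures refer to this norm. For a finite measure $\mu$, the set $\{a\in\cM(\cY):a\ll\mu\}$ is separable because $L^1(\mu)$ is.

A \emph{channel} from $\cX$ to $\cY$ is a mapping $x\mapsto W_x$ from $\cX$ to $\cP(\cY)$. The measures $W_x$ are its \emph{rows}. It is \emph{dominated} if all its rows are absolutely continuous with respect to one finite measure.

\subsection{Standard facts}

\begin{itemize}
\item[(F1)] Every alphabet is isomorphic to a Borel subset of $\cC$, and to one of $[0,1]$. Given countably many real Borel functions on an alphabet, some Polish topology with the same Borel sets makes them all continuous \cite[Sections 13 and 15]{Kechris}.
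\item[(F2)] If $\cZ$ is Polish and a Borel subset of $\cX\times\cZ$ has a nonempty compact section over each $x\in\cX$, then it contains the graph of a Borel mapping $\cX\to\cZ$ \cite[Theorem 18.18]{Kechris}.
\item[(F3)] The mapping $(a,b)\mapsto(a-b)^+$ is Borel on pairs of finite measures, and hence so is $|a-b|$ \cite{DF}.
\item[(F4)] Every channel can be realized as a Borel function of its input and an independent uniform variable. Every channel from $\cX$ to $\cY\times\cZ$ factors into its $\cY$-marginal and a channel from $\cX\times\cY$ to $\cZ$ \cite{Kallenberg}.
\end{itemize}

\subsection{The minimax theorem}

Let $T$ be a nonempty compact convex subset of a locally convex space and let $K$ be a nonempty convex set. If $F:T\times K\to\mathbb{R}$ is affine in each variable and continuous in the first, then $\inf_K\sup_TF=\sup_T\inf_KF$ \cite{Sion}. No compactness of $K$ is needed. The next lemma is the finite-dimensional step of \cite{Nasser} and \cite{Jencova}.

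\begin{mylem}
\label{lemFinite}
Let $A$ be a matrix indexed by a finite set $I\times J$, let $K$ be a nonempty convex set of such matrices, and let $\gamma\geq0$. Suppose that for all $p\in\cP(I)$ and $L:I\times J\to[0,1]$,
$$\sum_{i,j}p(i)L(i,j)A(i,j)\leq\gamma+\sup_{q\in K}\sum_{i,j}p(i)L(i,j)q(i,j).$$
Then $\displaystyle\inf_{q\in K}\max_{i}\sum_j\big(A(i,j)-q(i,j)\big)^+\leq\gamma$.
\end{mylem}
\begin{proof}
The matrices $p(i)L(i,j)$ form the compact convex set $T=\{m\geq0:\sum_i\max_jm(i,j)\leq1\}$. The maximum of $\langle m,A-q\rangle$ over $T$ is $\max_i\sum_j(A(i,j)-q(i,j))^+$. Apply the minimax theorem.
\end{proof}

\section{Shannon ordering and Shannon deficiency}

Let $W$ be a channel from $\cX$ to $\cY$ and let $\cU,\cV$ be alphabets. A \emph{strategy for $W$ from $\cU$ to $\cV$} is a tuple $S=(\Omega,\alpha,f,g)$ consisting of an alphabet $\Omega$, a distribution $\alpha\in\cP(\Omega)$, an encoder $f:\cU\times\Omega\to\cX$ and a decoder $g:\cY\times\Omega\to\cV$. It produces the channel
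$$(S\circ W)_u=\int g(\cdot,\omega)_*W_{f(u,\omega)}\,d\alpha(\omega)$$
from $\cU$ to $\cV$. By (F4), private randomization at either end can be absorbed into $\omega$, and we use it freely. Strategies can be mixed, so the channels $S\circ W$ form a convex set.

From now on, $W$ is a channel from $\cX$ to $\cY$ and $W'$ is a channel from $\cX'$ to $\cY'$. We say that $W'$ \emph{contains} $W$ if $W=S\circ W'$ for some $S$. On finite alphabets this is Shannon's definition.

\begin{mydef}
The \emph{Shannon deficiency} (cf.\ \cite{Raginsky}) and the \emph{average Shannon deficiency} are
\begin{align*}
\delta(W',W)&=\inf_S\,\sup_{x\in\cX}\|W_x-(S\circ W')_x\|_{TV},\\
\bar\delta(W',W)&=\sup_{\pi\in\cP(\cX)}\inf_S\int\|W_x-(S\circ W')_x\|_{TV}\,d\pi(x).
\end{align*}
\end{mydef}

Clearly $\bar\delta\leq\delta$. Let $S=(\Omega,\alpha,f,g)$ be a strategy for $W$, and let $S'$ be a strategy for $W'$ from $\cX$ to $\cY$. Running them with independent randomness gives a strategy $SS'$ for $W'$ with $SS'\circ W'=S\circ(S'\circ W')$. Since taking images contracts total variation,
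\begin{equation}
\label{eqCompose}
\|(S\circ W)_u-(SS'\circ W')_u\|_{TV}\leq\int\|W_{f(u,\omega)}-(S'\circ W')_{f(u,\omega)}\|_{TV}\,d\alpha(\omega).
\end{equation}
This gives the triangle inequality $\delta(W'',W)\leq\delta(W'',W')+\delta(W',W)$. It gives the same inequality for $\bar\delta$: integrate \eqref{eqCompose} against a distribution $\pi$ of $u$, and choose $S'$ nearly optimal for the law of $f(u,\omega)$ under $\pi\otimes\alpha$.

If $\cY$ is a Borel subset of $\cC$, then $W$ and the same channel with output alphabet $\cC$ contain each other, since $\cC$ has a Borel retraction onto $\cY$. We may therefore take an output alphabet to be $\cC$ whenever this is convenient.

\section{A normal form for channels}

\begin{mydef}
Let $\mathbf{a}=(a_i)_{i\in I}$ be a countable family in $\cM(\cY)$. The \emph{normal channel} $N^{\mathbf{a}}$ from $I\times\cC$ to $\cY\sqcup\cC$ has the rows
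$$N^{\mathbf{a}}_{i,t}=a_i+(1-|a_i|)\Dir_t,$$
where $a_i$ lives on the first summand and $\Dir_t$ on the second.
\end{mydef}

Thus with probability $1-|a_i|$ the whole sequence $t$ arrives intact, and otherwise the output depends on $i$ only.

\begin{mylem}
\label{lemFill}
For every sequence $\mathbf{b}=(b_j)_{j\in\bN}$ in $\cM(\cY)$,
$$\delta(N^{\mathbf{b}},W)\leq\sup_{x\in\cX}\inf_j|(b_j-W_x)^+|.$$
\end{mylem}
\begin{proof}
Let $\gamma$ exceed the right-hand side, and fix a Borel injection $\iota:\cY\to\cC$ with a Borel left inverse. On input $x$, let $j$ be the least index with $|(b_j-W_x)^+|<\gamma$, and put $\sigma=W_x-b_j$. Then $1-|b_j|=|\sigma^+|-|\sigma^-|$. If $|b_j|=1$, send $j$ with a fixed element of $\cC$. Otherwise draw $y$ from $\sigma^+/|\sigma^+|$ and send $(j,\iota(y))$. This encoder is Borel by (F3). The decoder keeps outputs in $\cY$ and applies the left inverse of $\iota$ to outputs in $\cC$.

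The resulting distribution is $b_j+\theta\sigma^+$ for some $\theta\in[0,1]$. Subtracting $W_x$ leaves $\sigma^--(1-\theta)\sigma^+$, whose positive part has mass $|\sigma^-|<\gamma$.
\end{proof}

For $b\in\cM(\cY)$ and $\epsilon>0$, call $(b,\epsilon)$ \emph{good for $W$} if for every finite measure $\nu$ on $\cY$ there exist $x\in\cX$ and $s\in\cM(\cY)$ such that
\begin{equation}
\label{eqGood}
s\perp\nu\qquad\text{and}\qquad|W_x-s-b|<\epsilon.
\end{equation}
The next lemma converts the freedom in the choice of $s$ into a noiseless link.

\begin{mylem}
\label{lemPerfect}
Let $\mathbf{a}=(a_i)_{i\in\bN}$. If $(a_i,\epsilon)$ is good for $W$ for every $i$, then $\delta(W,N^{\mathbf{a}})\leq\epsilon$.
\end{mylem}
\begin{proof}
The proof is given in Appendix \ref{appPerfect}.
\end{proof}

\begin{mythe}
\label{theNormal}
For every channel $W$ with standard Borel alphabets, there is a sequence $\mathbf{a}$ in $\cM(\cY)$ such that
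$$\delta(W,N^{\mathbf{a}})=\delta(N^{\mathbf{a}},W)=0.$$
If $W$ is dominated, the $a_i$ can be taken to be probability measures.
\end{mythe}
\begin{proof}
If $W$ is dominated, let $\mathbf{a}$ be a dense sequence of rows. Then $W$ contains $N^{\mathbf{a}}$, and Lemma \ref{lemFill} gives $\delta(N^{\mathbf{a}},W)=0$.

In general, we first build a reference measure by a closing-off argument of L\"owenheim-Skolem type. For each pair $(b,\epsilon)$ that is not good, fix a finite measure $\nu_{b,\epsilon}$ for which \eqref{eqGood} has no solution. Start with any $\mu_1\in\cP(\cY)$. Given $\mu_n$, let $B_n$ be a countable dense subset of $\{b\in\cM(\cY):b\ll\mu_n\}$. Choose $\mu_{n+1}\in\cP(\cY)$ dominating $\mu_n$ and the countably many measures $\nu_{b,\epsilon}$ with $b\in B_n$, $\epsilon$ rational and $(b,\epsilon)$ not good. Put $\mu=\sum_n2^{-n}\mu_n$ and $B=\bigcup_nB_n$.

Up to $\mu$-null sets, the sets $\{d\mu_n/d\mu>0\}$ increase to $\cY$. The restriction of any $b\ll\mu$ to the $n$-th of these sets is dominated by $\mu_n$. Hence $B$ is dense in $\{b\in\cM(\cY):b\ll\mu\}$.

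Write $W_x=a^x+s^x$ with $a^x\ll\mu$ and $s^x\perp\mu$. Given a rational $\epsilon>0$, choose $b\in B$ with $|a^x-b|<\epsilon$. If $(b,\epsilon)$ were not good, we would have $\nu_{b,\epsilon}\ll\mu$, and $(x,s^x)$ would solve \eqref{eqGood} for $\nu_{b,\epsilon}$, which is impossible. So $(b,\epsilon)$ is good, and therefore $(a^x,2\epsilon)$ is good. It follows that $(a^x,\epsilon)$ is good for every $x$ and every $\epsilon>0$.

Let $\mathbf{a}$ be a dense sequence in $\{a^x:x\in\cX\}$. Lemma \ref{lemPerfect} gives $\delta(W,N^{\mathbf{a}})=0$. Since $|(a_i-W_x)^+|\leq|a_i-a^x|$, Lemma \ref{lemFill} gives $\delta(N^{\mathbf{a}},W)=0$.
\end{proof}

\section{A characterization of the Shannon deficiency}

We use the BRM games of \cite{Nasser} with general alphabets. A \emph{payoff function} is a mapping $l:\cU\times\cV\to[0,1]$; any bounded payoff can be rescaled to this range. Alice selects $u\in\cU$, and Bob, without seeing $u$, commits to a strategy $S$ for $W$ from $\cU$ to $\cV$. His expected gain is
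$$\pay(u,S,l,W)=\int l(u,v)\,d(S\circ W)_u(v).$$
The \emph{achievable payoff region} $\ach(l,W)\subset[0,1]^{\cU}$ is the set of all functions $\pay(\cdot,S,l,W)$. We compare two regions by the one-sided Hausdorff distance
$$h_l(W',W)=\sup_{r\in\ach(l,W)}\;\inf_{r'\in\ach(l,W')}\;\sup_{u\in\cU}|r(u)-r'(u)|,$$
which satisfies the triangle inequality. If Alice draws $u$ from a prior $\pi\in\cP(\cU)$, the \emph{optimal payoff} of the game $(\pi,l)$ is
$$\opt(\pi,l,W)=\sup_S\int\pay(u,S,l,W)\,d\pi(u).$$
The game is \emph{finite} if $\cU$ and $\cV$ are finite. The prior can then be absorbed into $l$, so finite games are those of \cite{Nasser} up to rescaling.

Inequality \eqref{eqCompose}, used as in the proof of the triangle inequalities, yields
\begin{equation}
\label{eqEasy}
h_l(W',W)\leq\delta(W',W),\qquad\opt(\pi,l,W)-\opt(\pi,l,W')\leq\bar\delta(W',W).
\end{equation}
In particular, replacing a channel by its normal form from Theorem \ref{theNormal} changes none of $\delta$, $\bar\delta$, $h_l$ and $\opt$.

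\subsection{Payoff regions}

In the \emph{tree game}, Alice labels the nodes of the infinite binary tree with numbers in $[0,1]$, and Bob's decoder selects a branch. Formally, $\cU$ is the set of functions from the finite binary words to $[0,1]$, with the product $\sigma$-algebra, $\cV=\cC$, and
$$l_\ast(u,v)=\limsup_{n\to\infty}u(v|n).$$
The label $u(\varnothing)$ of the root does not affect the payoff.

\begin{mythe}
\label{theRegion}
Let $W$ and $W'$ be any channels with standard Borel alphabets, and let $\gamma\geq0$. Then the statements below are equivalent:
\begin{itemize}
\item[(a)] $\delta(W',W)\leq\gamma$.
\item[(b)] $h_l(W',W)\leq\gamma$ for every payoff function $l$.
\item[(c)] $h_{l_\ast}(W',W)\leq\gamma$.
\end{itemize}
In other words, $\delta(W',W)=\max_lh_l(W',W)=h_{l_\ast}(W',W)$.
\end{mythe}
\begin{proof}
By \eqref{eqEasy}, (a) implies (b), and (c) is a special case of (b). Assume (c) and fix $\gamma'>\gamma$. We may suppose that $\cX\subset[0,1]$, that $\cY=\cC$, and that $W'=N^{\mathbf{a}}$, where $\mathbf{a}$ is a sequence of sub-probability measures on an alphabet $\cZ$.

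Consider the strategy for $W$ that sends $u(\varnothing)$ if this number lies in $\cX$, sends a fixed input otherwise, and leaves the output unchanged. Let $r\in\ach(l_\ast,W)$ be its payoff. By (c), some strategy $S=(\Omega,\alpha,f,g)$ for $N^{\mathbf{a}}$ satisfies
\begin{equation}
\label{eqBeats}
\pay(u,S,l_\ast,N^{\mathbf{a}})\geq r(u)-\gamma'\quad\text{for all }u.
\end{equation}
For every Borel mapping $k:\Omega\to\bN$, define
$$b^k=\int g(\cdot,\omega)_*a_{k(\omega)}\,d\alpha(\omega)\in\cM(\cC),$$
and let $K$ be the convex hull of these measures. All of them are dominated by
$$\nu=\sum_i2^{-i}\int g(\cdot,\omega)_*a_i\,d\alpha(\omega).$$
We claim that
\begin{equation}
\label{eqClaim}
\inf_{b\in K}|(b-W_x)^+|\leq\gamma'\quad\text{for every }x\in\cX.
\end{equation}
Suppose that this fails at $x$, and put $\rho=\nu+W_x$. The number $|(b-W_x)^+|$ is the maximum of $\int\psi\,d(b-W_x)$ over the weak-$\ast$ compact convex set $\{\psi\in L^\infty(\rho):0\leq\psi\leq1\}$. The minimax theorem therefore gives a Borel function $\psi:\cC\to[0,1]$ with
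$$\int\psi\,db>\int\psi\,dW_x+\gamma'\quad\text{for all }b\in K.$$
Define a labeling $u$ as follows. Let $u(\varnothing)=x$. For a nonempty word $w$, let $u(w)$ be the $\rho$-average of $1-\psi$ over the sequences that begin with $w$, or $0$ if they form a null set. By martingale convergence, $l_\ast(u,\cdot)=1-\psi$ holds $\rho$-almost everywhere. Let $k(\omega)$ be the first coordinate of $f(u,\omega)$. Since $(S\circ N^{\mathbf{a}})_u\geq b^k$ and $l_\ast\leq1$,
$$1-\pay(u,S,l_\ast,N^{\mathbf{a}})\geq\int\psi\,db^k>\int\psi\,dW_x+\gamma'=1-r(u)+\gamma'.$$
This contradicts \eqref{eqBeats} and proves \eqref{eqClaim}.

As $K$ is dominated, it has a dense sequence $\mathbf{b}=(b_j)$. Lemma \ref{lemFill} and \eqref{eqClaim} give $\delta(N^{\mathbf{b}},W)\leq\gamma'$. Moreover, $N^{\mathbf{a}}$ contains $N^{\mathbf{b}}$. Indeed, write $b_j$ as a finite convex combination $\sum_mp_{jm}b^{k_{jm}}$ and share $\omega\sim\alpha$. On input $(j,t)$, the encoder draws $m$ with probability $p_{jm}$ and sends $(k_{jm}(\omega),t)$. The decoder maps outputs in $\cZ$ to the first summand by $g(\cdot,\omega)$, and leaves outputs in the second summand unchanged. The result is $b_j+(1-|b_j|)\Dir_t$.

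Hence $\delta(N^{\mathbf{a}},W)\leq\gamma'$ for every $\gamma'>\gamma$, which is (a).
\end{proof}

\begin{mycor}
For channels with standard Borel alphabets, $\max\{\delta(W',W),\delta(W,W')\}$ is the Hausdorff distance, in the supremum norm, between $\ach(l_\ast,W)$ and $\ach(l_\ast,W')$.
\end{mycor}

\subsection{Optimal payoffs}

Finite games cannot distinguish a noiseless channel on $\bN$ from one on $\cC$. It turns out to be enough to add a reward for delivering one random sequence exactly.

A \emph{password game} is specified by nonempty finite sets $I$ and $J$, a distribution $p\in\cP(I)$ and a matrix $L:I\times(J\sqcup\{\ast\})\to[0,1]$. It has $\cU=I\times\cC$, $\pi=p\otimes\lambda$, $\cV=J\sqcup\cC$ and
$$l\big((i,t),v\big)=\begin{cases}L(i,v)&\text{if }v\in J,\\L(i,\ast)&\text{if }v=t,\\0&\text{otherwise.}\end{cases}$$
If $L(\cdot,\ast)=0$, then $t$ is merely a source of randomness and outputs in $\cC$ are useless. The optimal payoff is then that of the finite game $(p,L|_{I\times J})$.

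\begin{mythe}
\label{theAverage}
Let $W$ and $W'$ be any channels with standard Borel alphabets, and let $\gamma\geq0$. Then the statements below are equivalent:
\begin{itemize}
\item[(a)] $\bar\delta(W',W)\leq\gamma$.
\item[(b)] $\opt(\pi,l,W)\leq\opt(\pi,l,W')+\gamma$ for every game $(\pi,l)$.
\item[(c)] The same inequality holds for every password game.
\end{itemize}
If $W$ is dominated, they are also equivalent to:
\begin{itemize}
\item[(d)] The same inequality holds for every finite game.
\end{itemize}
\end{mythe}
\begin{proof}
By \eqref{eqEasy}, (a) implies (b), which implies (c) and (d). Assume (c). We may suppose that $W=N^{\mathbf{a}}$, with the $a_i$ on an alphabet $\cZ$. Fix an input distribution $\pi_0\in\cP(\bN\times\cC)$ and $\eta>0$, and choose $n$ with $\pi_0([n]\times\cC)>1-\eta$.

Let $\mu=a_1+\cdots+a_n$. Take a finite Borel partition $(\cZ_j)_{j\in J}$ of $\cZ$ such that each density $da_i/d\mu$, which we take with values in $[0,1]$, oscillates by at most $\eta/n$ on each cell. Let $\rho_j$ be $\mu$ conditioned on $\cZ_j$, or any distribution if the cell is null. Then
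$$\Big|a_i-\sum_ja_i(\cZ_j)\rho_j\Big|\leq\eta\quad\text{for }i\in[n].$$
Let $N$ be the normal channel from $[n]\times\cC$ to $J\sqcup\cC$ defined by the measures $j\mapsto a_i(\cZ_j)$. Then $W$ contains $N$. Conversely, by replacing an output $j$ with a sample of $\rho_j$, the channel $N$ simulates $W$ with $\pi_0$-average error at most $2\eta$. By \eqref{eqCompose}, (a) will follow once we show that $\delta(W',N)\leq\gamma$.

Let $S$ be a strategy for $W'$ from $[n]\times\cC$ to $J\sqcup\cC$, and feed it $(i,t)$ with $t\sim\lambda$. Let $q_S(i,j)$ be the probability that the output is $j\in J$, and let $q_S(i,\ast)$ be the probability that it is $t$. The matrices $q_S$ form a convex set. The corresponding matrix of $N$ itself is
$$A(i,j)=a_i(\cZ_j),\qquad A(i,\ast)=1-|a_i|.$$
Let $(\pi,l)$ be the password game with data $p,L$. Since $W$ contains $N$, summing over $i\in[n]$ and $j\in J\sqcup\{\ast\}$ gives
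\begin{equation}
\label{eqPassword}
\sum_{i,j}p(i)L(i,j)A(i,j)\leq\opt(\pi,l,W)\leq\gamma+\sup_S\sum_{i,j}p(i)L(i,j)q_S(i,j).
\end{equation}
By Lemma \ref{lemFinite}, for each $\gamma'>\gamma$ there is an $S$ with $\sum_j(A(i,j)-q_S(i,j))^+\leq\gamma'$ for all $i$.

Now add a shared one-time pad $\kappa\sim\lambda$. The encoder feeds $(i,t\oplus\kappa)$ to $S$, and the decoder adds $\kappa$ to any output in $\cC$. For \emph{every} input $(i,t)$, the new strategy gives mass $q_S(i,j)$ to $j\in J$ and mass $q_S(i,\ast)$ to $t$. As $N_{i,t}$ is carried by $J\cup\{t\}$, the total variation error equals $\sum_j(A(i,j)-q_S(i,j))^+\leq\gamma'$. Thus $\delta(W',N)\leq\gamma$, and (c) implies (a).

Finally, suppose that $W$ is dominated and that (d) holds. We can take $|a_i|=1$ for all $i$, so that $A(\cdot,\ast)=0$. Condition (d) gives \eqref{eqPassword} when $L(\cdot,\ast)=0$. Increasing $L(\cdot,\ast)$ does not change the leftmost term and cannot decrease the rightmost one. So Lemma \ref{lemFinite} still applies, and (a) follows as before.
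\end{proof}

\section{Exact containment for continuous channels}

Call $W'$ \emph{continuous} if $\cX'$ is a Polish space and $x'\mapsto W'_{x'}$ is continuous in total variation. Such channels are usually operated under an input constraint, so we include costs.

Let $c:\cX\to[0,\infty)$ be a Borel cost function for $W$. A strategy $(\Omega,\alpha,f,g)$ for $W$ \emph{respects the budget} $\beta:\cU\to[0,\infty)$ if
$$\int c(f(u,\omega))\,d\alpha(\omega)\leq\beta(u)\quad\text{for all }u\in\cU.$$
Let $\opt_\beta(\pi,l,W)$ be the optimal payoff over these strategies, with $\sup\emptyset=-\infty$. The same definitions apply to $W'$ with a cost function $c'$. In particular, a strategy for $W'$ from $\cX$ to $\cY$ respects the budget $c$ if simulating an input $x$ costs at most $c(x)$ on average.

\begin{mythe}
\label{theExact}
Let $W'$ be continuous, and let $c':\cX'\to[0,\infty)$ be such that $\{c'\leq s\}$ is nonempty and compact for every $s\geq0$. Let $W$ be any channel with standard Borel alphabets and a Borel cost function $c$, and let $\gamma\geq0$. Then the statements below are equivalent:
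\begin{itemize}
\item[(a)] Some strategy $S'$ for $W'$ respects the budget $c$ and satisfies $\|W_x-(S'\circ W')_x\|_{TV}\leq\gamma$ for every $x\in\cX$.
\item[(b)] $\opt_\beta(\pi,l,W)\leq\opt_\beta(\pi,l,W')+\gamma$ for every finite game $(\pi,l)$ and every budget $\beta$.
\end{itemize}
\end{mythe}
\begin{proof}
Assume (a). If a strategy $S$ for $W$ respects $\beta$, then so does $SS'$, and (b) follows from \eqref{eqCompose}.

Now assume (b), and take $\cY=\cY'=\cC$. Spaces of probability measures carry the weak topology in this proof. The rows of $W'$ are separable in total variation, so they have densities $p_{x'}$ with respect to some $\mu\in\cP(\cC)$, and $x'\mapsto p_{x'}$ is continuous into $L^1(\mu)$. We represent decoders by joint distributions, as is done for the distributional strategies of \cite{MW}. Let $\cT$ be the compact metrizable set of all $\tau\in\cP(\cC\times\cC)$ with first marginal $\mu$, and define $\Phi(x',\tau)\in\cP(\cC)$ by
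$$\int\varphi\,d\Phi(x',\tau)=\int p_{x'}(y')\varphi(y)\,d\tau(y',y).$$
For continuous $\varphi$, the integral $\int p(y')\varphi(y)\,d\tau$ is Lipschitz in $p\in L^1(\mu)$, uniformly in $\tau$. It is continuous in $\tau$ when $p$ is continuous, and such $p$ are dense. Hence $\Phi$ is jointly continuous, and $\Phi(m)=\int\Phi\,dm$ is a continuous function of $m\in\cP(\cX'\times\cT)$.

Let $\|P-Q\|_n$ be the total variation distance between the laws of the first $n$ bits under $P$ and $Q$. It is weakly continuous and increases to $\|P-Q\|_{TV}$. Define
$$M_{x,n}=\Big\{m\in\cP(\cX'\times\cT):\int c'\,dm\leq c(x),\;\;\|W_x-\Phi(m)\|_n\leq\gamma+\tfrac1n\Big\}.$$
These sets decrease in $n$. They are closed because $c'$ is lower semicontinuous, and tight by Markov's inequality, so they are compact. Let $E_{x,n}\subset\cP(\cT)$ be the compact set of $\cT$-marginals of the elements of $M_{x,n}$.

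The sets $E_{x,n}$ have the finite intersection property. To see this, fix $n$ and a nonempty finite set $F\subset\cX$. Let $A$ be the matrix obtained from $W$ by restricting the input to $F$ and keeping the first $n$ output bits. Let $K$ be the set of channels $S\circ W'$ from $F$ to $\{0,1\}^n$ such that $S$ respects $c|_F$. This set is nonempty and convex. By (b) with $\beta=c|_F$ and Lemma \ref{lemFinite}, some such $S=(\Omega,\alpha,f,g)$ approximates every row of $A$ within $\gamma+1/n$. Pad its outputs with zeros so that they lie in $\cC$. Let $\tau_\omega$ be the law of $(y',g(y',\omega))$ for $y'\sim\mu$. Then $\Phi(x',\tau_\omega)=g(\cdot,\omega)_*W'_{x'}$, so the law of $(f(x,\omega),\tau_\omega)$ belongs to $M_{x,n}$ for each $x\in F$. The law of $\tau_\omega$ therefore belongs to $\bigcap_{x\in F}E_{x,n}$.

By compactness, some $\alpha^\ast$ lies in every $E_{x,n}$. For each $x$, the measures in $\bigcap_nM_{x,n}$ with $\cT$-marginal $\alpha^\ast$ form a decreasing intersection of nonempty compact sets, hence a nonempty compact set. The conditions that define it are Borel in $(x,m)$. By (F2), we can select an element $m_x$ in a Borel way. It satisfies $\int c'\,dm_x\leq c(x)$ and $\|W_x-\Phi(m_x)\|_{TV}\leq\gamma$. By (F4), there are channels $R$ and $T$ with
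$$m_x(dx',d\tau)=\alpha^\ast(d\tau)R_{x,\tau}(dx'),\qquad\tau(dy',dy)=\mu(dy')T_{y',\tau}(dy).$$
Let $S'$ share $\tau\sim\alpha^\ast$, encode with $R$ and decode with $T$. Then $(S'\circ W')_x=\Phi(m_x)$, and the expected cost on input $x$ is $\int c'\,dm_x$. This proves (a).
\end{proof}

The assumptions hold for the additive Gaussian channel on $\mathbb{R}^d$ with nondegenerate noise and $c'(x')=\|x'\|^2$, and for the Poisson channel with $\cX'=[0,\infty)$ and $c'(x')=x'$. For a compact input alphabet, one can take both costs to be zero.

\begin{mycor}
\label{corCompact}
Let $W'$ be continuous with a compact input alphabet, and let $W$ be any channel with standard Borel alphabets. Then the infimum defining $\delta(W',W)$ is attained, and
$$\delta(W',W)=\bar\delta(W',W)=\sup_{(\pi,l)\text{ finite}}\big(\opt(\pi,l,W)-\opt(\pi,l,W')\big).$$
Moreover, the statements below are equivalent:
\begin{itemize}
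\item[(a)] $W'$ contains $W$.
\item[(b)] $\ach(l,W)\subset\ach(l,W')$ for every payoff function $l$.
\item[(c)] $\ach(l_\ast,W)\subset\ach(l_\ast,W')$.
\item[(d)] $\opt(\pi,l,W)\leq\opt(\pi,l,W')$ for every game.
\item[(e)] $\opt(\pi,l,W)\leq\opt(\pi,l,W')$ for every finite game.
\end{itemize}
\end{mycor}
\begin{proof}
Let $\gamma\geq0$ be the supremum. By \eqref{eqEasy}, $\gamma\leq\bar\delta\leq\delta$, and Theorem \ref{theExact} with zero costs gives a strategy with error at most $\gamma$. This proves the first assertion and shows that (e) implies (a). Composing strategies shows that (a) implies (b). Clearly (b) implies (c) and (d), and (d) implies (e). Finally, (c) gives $\delta(W',W)=0$ by Theorem \ref{theRegion}, and hence (e).
\end{proof}

\section{Sharpness of the characterizations}
\label{secSharp}

For all channels we have the implications
\begin{align*}
W'\text{ contains }W\;&\Rightarrow\;\delta(W',W)=0\;\Rightarrow\;\bar\delta(W',W)=0\\
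&\Rightarrow\;W'\text{ does at least as well as }W\text{ in every finite game}.
\end{align*}
All three can be reversed under the assumptions of Corollary \ref{corCompact}, and none can be reversed in general.

For the last one, let $W'$ and $W$ be the noiseless channels on $\bN$ and $\cC$. They have the same optimal payoff in every finite game. But for fixed $\omega$ a decoder for $W'$ has countable range, so it reproduces an input $t\sim\lambda$ with probability zero. Thus $\bar\delta(W',W)=1$.

The next proposition deals with the first implication. It also shows that no condition on payoff regions or optimal payoffs can characterize exact containment for all channels.

\begin{myprop}
There are channels $W$ and $W'$ with countably many inputs and three outputs such that $\ach(l,W)=\ach(l,W')$ for every payoff function $l$, while $W'$ does not contain $W$.
\end{myprop}
\begin{proof}
Let the rows of $W'$ be
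$$e=(1,0,0),\qquad r=\big(\tfrac18,\tfrac18,\tfrac34\big),\qquad q_n=\big(\tfrac12-\tfrac1n-\tfrac1{n^2},\;\tfrac12+\tfrac1n,\;\tfrac1{n^2}\big)\quad(n\geq3).$$
Let $W$ have these rows and also $q_\infty=(\frac12,\frac12,0)$. Clearly $\ach(l,W')\subset\ach(l,W)$.

Consider a strategy for $W$ and a pair $(u,\omega)$ at which the encoder uses $q_\infty$. Put $L_y=l(u,g(y,\omega))$ for $y\in[3]$. Then
$$\langle L,e-q_\infty\rangle=\frac{L_1-L_2}{2},\qquad\langle L,q_n-q_\infty\rangle=\frac{L_2-L_1}{n}+\frac{L_3-L_1}{n^2}.$$
If $L_1=L_2$, use $e$ instead of $q_\infty$. Otherwise, take the least $n\geq3$ for which the two numbers have opposite signs, and randomize between $e$ and $q_n$ so that the expected payoff is unchanged. These choices are Borel in $L$. We obtain a strategy for $W'$ with the same payoff at every $u$.

Now suppose that $W=S\circ W'$ with $S=(\Omega,\alpha,f,g)$. Every row of $W'$ gives positive mass to the output $1$, so reproducing $e$ forces $g(1,\omega)=1$ almost surely. Reproducing $r$ forces the event $E=\{\omega:3\in g([3],\omega)\}$ to have probability at least $\frac34$. All rows of $W'$ other than $e$ have full support. To reproduce $q_\infty$, the encoder must therefore use $e$ almost surely on $E$. The output then equals $1$ with probability at least $\frac34$ instead of $\frac12$, a contradiction.
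\end{proof}

For infinite alphabets, payoff regions also carry strictly more information than optimal payoffs.

\begin{myprop}
There are channels $W$ and $W'$ with countably many inputs such that $\bar\delta(W',W)=0$ and $\delta(W',W)\geq\frac18$.
\end{myprop}
\begin{proof}
In this proof we write bits as $-$ and $+$. Let $\lambda_{n,b}$ be $\lambda$ conditioned on the $n$-th bit being $b$. Define
\begin{align*}
W_{b,t}&=\tfrac12\Dir_b+\tfrac12\Dir_t&&\text{on }\{-,+\}\sqcup\bN,&&b\in\{-,+\},\;t\in\bN,\\
W'_{n,b,t}&=\tfrac12\lambda_{n,b}+\tfrac12\Dir_t&&\text{on }\cC\sqcup\bN,&&n\in\bN,\;b\in\{-,+\},\;t\in[n].
\end{align*}
By fixing $n$ and reading the $n$-th bit, $W'$ reproduces exactly all rows of $W$ with $t\leq n$. Hence $\bar\delta(W',W)=0$.

Let $l((b,t),v)$ be $1$ if $v=t$, $\frac12$ if $v=b$, and $0$ otherwise. The identity strategy for $W$ earns $\frac34$ on every input. Fix a deterministic decoder $g$ for $W'$ and put $\theta_b=\lambda(g=b)$, so that $\theta_-+\theta_+\leq1$. Encoding $(b,t)$ as $(n,b',t')$ earns
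$$\tfrac12\,l\big((b,t),g(t')\big)+\tfrac14\lambda_{n,b'}(g=b)+\tfrac12\lambda_{n,b'}(g=t).$$
The last term is at most $\lambda(g=t)$, which tends to $0$ as $t\to\infty$. If $g(t')\neq t$, the first two terms add up to at most $\frac12$. If $g(t')=t$, then $n\geq\min\{k\in\bN:g(k)=t\}$, and this minimum tends to infinity with $t$. Also $\lambda_{n,b'}(g=b)\to\theta_b$ as $n\to\infty$, as one sees by approximating $\{g=b\}$ with sets that depend on finitely many bits. In both cases the payoff is at most $\frac12+\frac14\theta_b+o(1)$ as $t\to\infty$, uniformly over encoders.

Average over $b$ and apply the reverse Fatou lemma to the shared randomness. Every strategy $S$ for $W'$ then satisfies
$$\limsup_{t\to\infty}\tfrac12\sum_b\pay((b,t),S,l,W')\leq\tfrac58.$$
By \eqref{eqEasy}, $\delta(W',W)\geq h_l(W',W)\geq\frac18$.
\end{proof}

Finally, compactness is the exact boundary for Corollary \ref{corCompact} in the following sense. Let $\mathcal{R}$ be a nonempty dominated set of distributions that is closed in total variation. It is a Polish space, and it is the input alphabet of a continuous channel $W^{\mathcal{R}}$ with rows $W^{\mathcal{R}}_P=P$.

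\begin{myprop}
\label{propBoundary}
Let $\mathcal{Q}$ be a nonempty dominated convex set of distributions on an alphabet, closed in total variation. Then the statements below are equivalent:
\begin{itemize}
\item[(a)] $\mathcal{Q}$ is compact in total variation.
\item[(b)] For every nonempty closed $\mathcal{R}\subset\mathcal{Q}$, the channel $W^{\mathcal{R}}$ contains every channel $W$ that satisfies $\opt(\pi,l,W)\leq\opt(\pi,l,W^{\mathcal{R}})$ in all finite games.
\item[(c)] Statement (b) holds with $W$ restricted to binary symmetric channels.
\end{itemize}
\end{myprop}
\begin{proof}
The proof is given in Appendix \ref{appBoundary}.
\end{proof}

\section{Discussion and open problems}

We leave two questions unanswered:
\begin{itemize}
\item Proposition \ref{propBoundary} concerns all closed subsets of a convex set at once. Is there an intrinsic description of the individual channels $W'$ for which $\delta(W',W)=0$ always implies containment?
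\item Input costs were treated only under the continuity and compactness assumptions of Theorem \ref{theExact}. What form do Theorems \ref{theNormal}, \ref{theRegion} and \ref{theAverage} take for arbitrary Borel costs?
\end{itemize}

\appendices

\section{Proof of Lemma \ref{lemPerfect}}
\label{appPerfect}

Burgess and Mauldin \cite{BM} showed that a channel with uncountably many mutually singular rows has a perfect set of inputs that can be decoded without error. We need a version for singular \emph{parts} of rows, and for countably many families at once, so we give the construction in full.

Let $\mu=\sum_i2^{-i}a_i$. By (F3), the sets
$$Z_i=\{(x,s)\in\cX\times\cM(\cY):|W_x-s-a_i|<\epsilon\}$$
are Borel. Let $\omega_1$ be the first uncountable ordinal and order $\omega_1\times\bN$ lexicographically. Every element has countably many predecessors, and countably many finite measures are dominated by a single finite measure. Using goodness, we can therefore choose recursively points
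$$z_{\xi,i}=(x_{\xi,i},s_{\xi,i})\in Z_i,\qquad(\xi,i)\in\omega_1\times\bN,$$
such that the measures $s_{\xi,i}$ are pairwise singular and singular to $\mu$. Zero measures and repeated points are allowed.

Let $\mathcal{A}$ be a countable algebra that generates the Borel sets of $\cY$. By (F1), give each $Z_i$ a complete separable metric that induces its Borel sets and makes $(x,s)\mapsto s(A)$ continuous for every $A\in\mathcal{A}$. Call an open set $O\subset Z_i$ \emph{large} if $z_{\xi,i}\in O$ for uncountably many $\xi$. Call $(\xi,i)$ \emph{persistent} if every open neighborhood of $z_{\xi,i}$ is large. Since $Z_i$ has a countable base, only countably many pairs $(\xi,i)$ are not persistent. Hence every large open set contains $z_{\xi,i}$ for uncountably many persistent pairs.

For a nonempty word $w$, let $w^-$ be $w$ without its last bit. At stage $n\geq1$ we construct, for all $i\leq n$ and $w\in\{0,1\}^n$, a large open set $O_{i,w}\subset Z_i$ and a set $A_{i,w}\in\mathcal{A}$ such that:
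\begin{enumerate}
\item $O_{i,w}$ has diameter at most $2^{-n}$, and its closure lies in $O_{i,w^-}$ if $i<n$.
\item The $n2^n$ sets $A_{i,w}$ of stage $n$ are pairwise disjoint, and their union has $\mu$-measure less than $2^{-n}$.
\item $s(\cY\setminus A_{i,w})<2^{-n}$ for all $(x,s)\in O_{i,w}$.
\end{enumerate}
To do this, assign to each $(i,w)$ a persistent pair $(\xi,i)$, using distinct pairs, and with $z_{\xi,i}\in O_{i,w^-}$ if $i<n$. The finitely many measures $s_{\xi,i}$ so chosen, together with $\mu$, are carried by disjoint Borel sets. Approximate these sets by members of $\mathcal{A}$, with respect to the sum of all these measures, and remove the overlaps. This gives sets $A_{i,w}$ that satisfy 2), and that satisfy the inequality in 3) at the chosen points. By continuity, small enough open neighborhoods of these points satisfy 1) and 3). They are large by persistence.

For $i\in\bN$ and $t\in\cC$, property 1) shows that $\bigcap_{n\geq i}O_{i,t|n}$ consists of a single point $(x(i,t),s(i,t))$, which depends continuously on $t$. In particular, the encoder $(i,t)\mapsto x(i,t)$ is Borel.

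Let $G$ be the set of all $y\in\cY$ for which there is a pair $(i,t)$ with $y\in A_{i,t|n}$ for all large $n$. By disjointness this pair is unique, and
$$G=\bigcup_{i}\bigcup_{n_0\geq i}\;\bigcap_{n\geq n_0}\;\bigcup_{w\in\{0,1\}^{n+1}}(A_{i,w^-}\cap A_{i,w}).$$
So $G$ is Borel. Define $g:\cY\to\cY\sqcup\cC$ by $g(y)=t$ on $G$ and $g(y)=y$ outside $G$. On $G$, each bit of $g(y)$ is the eventual value of that bit in the word $w$ indexing the stage-$n$ set that contains $y$. Hence $g$ is Borel.

By the Borel-Cantelli lemma, 2) gives $\mu(G)=0$, and 3) gives $g(y)=t$ for $s(i,t)$-almost every $y$. With $x=x(i,t)$ and $s=s(i,t)$, it follows that
$$g_*(a_i+s)=a_i+|s|\Dir_t.$$
Since $(x,s)\in Z_i$, we have $|W_x-a_i-s|<\epsilon$. Comparing total masses shows that $|s|$ is within $\epsilon$ of $1-|a_i|$. Therefore $|g_*W_x-N^{\mathbf{a}}_{i,t}|<2\epsilon$, and the total variation error is less than $\epsilon$ for every $(i,t)$.

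\section{Proof of Proposition \ref{propBoundary}}
\label{appBoundary}

Corollary \ref{corCompact} shows that (a) implies (b), and (c) is a special case of (b). Suppose that $\mathcal{Q}$ is not compact. As it is closed, it contains a sequence $(P_n)_{n\geq0}$ with no subsequence that converges in total variation. Fix distinct $P,Q\in\mathcal{Q}$, and let $d=\|P-Q\|_{TV}$ and $\eta=d/100$. For $s\in[0,1]$, put
$$Q_n(s)=(1-\eta)\big((1-s)P+sQ\big)+\eta P_n\in\mathcal{Q}.$$
The distance $\|Q_n(s)-Q_k(s')\|_{TV}$ differs from $|s-s'|d$ by at most $2\eta=0.02d$.

Let $d_n=(\frac12-\frac1{10n})d$ for $n\geq1$. Starting with $s_0=0$, we choose $s_n$ recursively so that the continuous function
$$F_n(s)=\max_{k<n}\|Q_n(s)-Q_k(s_k)\|_{TV}$$
satisfies $F_n(s_n)=d_n$. This is possible for the following reason. The points chosen so far are within $d/2$ of $Q_0(0)$, so $s_k\leq0.52$ for all $k<n$. Hence
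$$F_n(\tfrac14)\leq0.29d<d_n<0.98d\leq F_n(1),$$
and the intermediate value theorem applies.

Let $\mathcal{R}=\{Q_n(s_n):n\geq0\}$. A convergent subsequence of $Q_n(s_n)$ would have a further subsequence along which $s_n$, and therefore $P_n$, converges. So there is none, and $\mathcal{R}$ is closed. All distances in $\mathcal{R}$ are less than $d/2$, and every $d_n$ occurs as a distance.

Let $W$ be a binary symmetric channel whose two rows are at distance $d/2$, with crossover probability below $\frac12$. Use two inputs of $W^{\mathcal{R}}$ at distance $d_n$, decode by maximum likelihood, and add a shared uniform bit at both ends. This gives the binary symmetric channel with crossover probability $(1-d_n)/2$. Thus $\delta(W^{\mathcal{R}},W)=0$, and by \eqref{eqEasy}, $W^{\mathcal{R}}$ does at least as well as $W$ in every game. However, $W=S\circ W^{\mathcal{R}}$ with $S=(\Omega,\alpha,f,g)$ would give
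$$\frac d2=\|W_0-W_1\|_{TV}\leq\int\|f(0,\omega)-f(1,\omega)\|_{TV}\,d\alpha(\omega)<\frac d2.$$
So (c) fails.

\end{document}
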